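# Robust Linear Dimensionality Reduction to One Dimension: A Short Proof by a Tangent Inequality

Claude

*Autonomous unpublished manuscript*

***Abstract*— We revisit robust linear dimensionality reduction (RLDR) for a test between two Gaussian distributions. The covariances are known and positive definite, and each mean lies in an ellipsoid shaped by its covariance. Bajović, Sinopoli and Xavier showed that the projection to one dimension with the largest worst-case Kullback-Leibler (KL) distance can be found by a search over an interval. Their argument uses the convexity of the joint range of two quadratic forms, a parametrization of its boundary, and a separate treatment of flat boundary pieces. We give a proof that needs none of these. One application of the Cauchy-Schwarz inequality shows that the worst-case objective, as a function of the two forms, lies above its tangent planes. It follows that, for some angle $t\in[0,\pi]$, every leading eigenvector of an explicit matrix $C(t)$ gives a globally optimal projection. This holds in every data dimension and for any eigenvalue multiplicities. The same inequality bounds the loss from using a grid of $K+1$ angles by $O(1/K)$, with an explicit data-dependent constant.**

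## I. Introduction

A detector that receives high dimensional data is often preceded by a linear map that compresses them. For two Gaussian hypotheses, a natural map is the one that keeps the projected distributions furthest apart in KL distance. This design problem is nonconvex. With known parameters, it was solved for projections to one dimension in [3], and constructions for higher dimensions, not optimal in general, appear in [4].

When the parameters are estimated, one may optimize against the worst parameters in a confidence set. This was done for the Fisher criterion in [5]. For the KL criterion with uncertain means it was done by Bajović, Sinopoli and Xavier [1], whose main result is that the globally optimal projection to one dimension can be found by a search over a single angle.

The proof in [1], which is also the route taken in the journal version [2], starts by writing the objective as a function $\psi$ of two quadratic forms on the unit sphere of $\mathbb R^n$. For $n\ge3$, the joint range $\mathscr R$ of these forms is convex by a theorem of Brickman [6]. Since $\psi$ is monotone in one argument, it has a maximizer on the boundary of $\mathscr R$. A theorem of Polyak [7] traces this boundary by extreme eigenvectors, provided that the extreme eigenvalues are simple. Where they are not, the boundary is filled in by interpolation, and a projection is recovered from three quadratic equations. This last stage is described in [1], [2] without a proof.

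**Contributions.** We prove the result of [1] by using the convexity of the function $\psi$ in place of the convexity of the set $\mathscr R$. The only tools are the Cauchy-Schwarz inequality, the tangent line of the logarithm, and the fact that leading eigenvectors maximize a quadratic form on the sphere. The model is that of [1]: one output dimension, known positive definite covariances, and means in ellipsoids shaped by those covariances. The conclusion is somewhat stronger. It covers all $n\ge1$, allows ties between eigenvectors to be broken arbitrarily, and comes with an error bound for the grid. It also shows that the interpolation and the quadratic equations can be dropped.

Several ingredients are due to others. The reformulation in Lemma 1 and the matrix family $C(t)$ come from [1]; we reprove the former. Passing from a convex function to its tangent at a maximizer is a classical device [8, Sec. 32]. The closest use of it that we know is by Bai and Lu [9], who maximize sums of smooth convex functions of individual quadratic forms through leading eigenvectors. Without uncertainty, $\psi$ is such a sum, but uncertainty in the means couples the two forms. Our step is Lemma 2, which shows that convexity survives this coupling and which, to our knowledge, has not been observed for this problem. The weighted Cauchy-Schwarz inequality behind it is familiar from outer approximations of sums of ellipsoids [10]; see [11] for a recent study of such quadratic majorants.

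**Paper organization.** Section II states the problem. Section III proves the main theorem, derives the grid search, compares it with the procedure of [1], and gives an example. Section IV concludes. The two lemmas and the grid bound are proved in the appendix.

## II. Linear dimensionality reduction: uncertain means

Under hypothesis $H_i$, $i=0,1$, the data vector $z\in\mathbb R^n$ has distribution $\mathscr N(\tilde m_i,S_i)$. The matrix $S_i$ is known and positive definite. The mean is only known to lie in

$$\mathscr E_i=\left\{m_i+r_iS_i^{1/2}w:\ \|w\|\le1\right\},$$

where $m_i\in\mathbb R^n$ and $r_i\ge0$ are given. In the notation of [1], $r_i=1/\sqrt{k_i}$. The case $r_i=0$ is that of a known mean.

The detector observes $e^\top z$ for some $e\neq0$. The KL distance of the projected distribution under $H_1$ from the one under $H_0$, for the least favorable means, is

$$F(e)=\min_{\tilde m_0\in\mathscr E_0,\ \tilde m_1\in\mathscr E_1}\frac12\left\{\frac{e^\top S_1e}{e^\top S_0e}-\log\frac{e^\top S_1e}{e^\top S_0e}-1+\frac{\left(e^\top(\tilde m_1-\tilde m_0)\right)^2}{e^\top S_0e}\right\}.\tag{1}$$

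The RLDR problem for one output dimension, which is problem (7) in [1], is

$$\begin{array}{ll}\text{maximize}&F(e)\\ \text{subject to}&e^\top e=1.\end{array}\tag{2}$$

We write $F^\star$ for its optimal value.

**Change of variables.** Put

$$S=S_0^{-1/2}S_1S_0^{-1/2},\qquad m=S_0^{-1/2}(m_1-m_0).$$

For a unit vector $v$, let

$$e(v)=\frac{S_0^{-1/2}v}{\|S_0^{-1/2}v\|},\qquad x(v)=v^\top Sv,\qquad y(v)=(m^\top v)^2.$$

The map $v\mapsto e(v)$ is a bijection of the unit sphere. The pair $(x(v),y(v))$ lies in $\mathscr Q=(0,\infty)\times[0,\infty)$. On $\mathscr Q$, define

$$d(x,y)=\max\left\{0,\ \sqrt y-r_1\sqrt x-r_0\right\},\qquad \psi(x,y)=x-\log x+d(x,y)^2.$$

Finally, let $\Psi(v)=\psi(x(v),y(v))$.

## III. RLDR: solution by leading eigenvectors

The first lemma evaluates the minimum in (1).

*Lemma 1:* For every unit vector $v$, we have $F(e(v))=\frac12\left(\Psi(v)-1\right)$.

*Proof:* Deferred to the appendix. ∎

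Thus (2) amounts to maximizing $\Psi$ on the unit sphere. The second lemma is the tangent inequality.

*Lemma 2:* Fix $(\bar x,\bar y)\in\mathscr Q$ and let $\bar d=d(\bar x,\bar y)$. Set

$$\alpha=1-\frac1{\bar x}-\frac{r_1\bar d}{\sqrt{\bar x}},\qquad\beta=\frac{\bar d}{\sqrt{\bar y}},\tag{3}$$

with $\beta=0$ when $\bar d=0$. Then, for all $(x,y)\in\mathscr Q$,

$$\psi(x,y)\ \ge\ \psi(\bar x,\bar y)+\alpha(x-\bar x)+\beta(y-\bar y).\tag{4}$$

*Proof:* Deferred to the appendix. ∎

A *leading eigenvector* of a symmetric matrix $A$ is a unit eigenvector for its largest eigenvalue. These are exactly the maximizers of $u^\top Au$ on the unit sphere. Define

$$C(t)=S\cos t+mm^\top\sin t,$$

so that $u^\top C(t)u=x(u)\cos t+y(u)\sin t$ for unit $u$.

*Theorem 3:* Let $n\ge1$, let $S_0,S_1$ be positive definite, and let $r_0,r_1\ge0$. Problem (2) has a solution. For each solution $e(v^\star)$ there is an angle $t^\star\in[0,\pi]$ such that:

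(a) $e(u)$ solves (2) for every leading eigenvector $u$ of $C(t^\star)$;

(b) $v^\star$ is itself a leading eigenvector of $C(t^\star)$.

In particular, for any choice of leading eigenvectors $u(t)$ of $C(t)$,

$$F^\star=\max_{t\in[0,\pi]}F\big(e(u(t))\big).\tag{5}$$

*Proof:* The continuous function $\Psi$ attains its maximum on the sphere. Let $v^\star$ be any maximizer, and apply Lemma 2 at $(\bar x,\bar y)=(x(v^\star),y(v^\star))$. Since $\beta\ge0$, we can write $(\alpha,\beta)=\rho(\cos t^\star,\sin t^\star)$ with $\rho\ge0$ and $t^\star\in[0,\pi]$, taking $t^\star=0$ if $\rho=0$. For every unit vector $u$, (4) gives

$$0\ \ge\ \Psi(u)-\Psi(v^\star)\ \ge\ \rho\left(u^\top C(t^\star)u-v^{\star\top}C(t^\star)v^\star\right).\tag{6}$$

If $u$ is a leading eigenvector of $C(t^\star)$, the right side is nonnegative, so $\Psi(u)=\Psi(v^\star)$. By Lemma 1, this proves (a), and hence (5).

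If $\rho>0$, then (6) also gives (b). If $\rho=0$, then $\bar d=0$ and $\bar x=1$ by (3), so the maximum of $\Psi$ is $1$. Since $x-\log x>1$ for $x\ne1$, this forces $x(u)=1$ for all unit $u$. Then $C(0)=S=I$, and (b) is trivial. ∎

**Grid search.** Formula (5) leads to the following procedure, for an integer $K\ge1$:

1) for $j=0,1,\ldots,K$, compute any leading eigenvector $u_j$ of $C(j\pi/K)$;

2) return $e(u_j)$ for an index $j$ that maximizes $\Psi(u_j)$.

The function maximized in (5) may be discontinuous in $t$. Even so, (6) controls the loss due to the grid.

*Corollary 4:* In the setting of Theorem 3, let $\lambda_-$ and $\lambda_+$ be the smallest and largest eigenvalues of $S$, and put

$$L=\frac12\left(2+\frac1{\lambda_-}+\frac{r_1\|m\|}{\sqrt{\lambda_-}}\right)\left(\lambda_+-\lambda_-+\|m\|^2\right).$$

With $t^\star$ as constructed above, every $t\in\mathbb R$ and every leading eigenvector $u$ of $C(t)$ satisfy

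$$F(e(u))\ \ge\ F^\star-L\,|t-t^\star|.\tag{7}$$

The grid search therefore returns a projection whose worst-case KL distance is at least $F^\star-\pi L/(2K)$.

*Proof:* Deferred to the appendix. ∎

### A. Comparison with the original solution

Let $\mathscr R=\{(x(v),y(v)):\|v\|=1\}$. The statements of [1] about this set and the search along it are recovered as follows.

**Boundary.** By Theorem 3(b), every maximizer of $\psi$ on $\mathscr R$ also maximizes a nonzero linear function on $\mathscr R$, and so lies on its boundary. This contains [1, Lemma 2].

**Eigenvectors.** The procedure of [1] samples eigenvectors for the smallest eigenvalue of $C(t)$ at $K$ equally spaced angles around the circle. These are the leading eigenvectors of $C(t+\pi)=-C(t)$. One of the shifted angles is within $\pi/K$ of $t^\star$ modulo $2\pi$, so by (7) the best sample is within $\pi L/K$ of $F^\star$.

**Interpolation.** By (4), $\psi$ is the pointwise maximum of affine functions, and hence is convex on $\mathscr Q$. No point on a segment between two samples is better than both endpoints. The interpolation step of [1], and the quadratic equations that follow it, can thus be removed without lowering the value obtained.

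**Multiple eigenvalues.** Polyak's theorem, as quoted in [1, Theorem 3], requires $n\ge3$ and a simple smallest eigenvalue of $C(t)$ for every $t$. These conditions never hold together here, because $C(\pi/2)=mm^\top$ has a kernel of dimension at least $n-1$. The proof above is unaffected by multiplicities.

### B. Example

Take $S_0=I_3$, $S_1=\operatorname{diag}(1,4,9)$, $m_0=0$, $m_1=(0,4,0)^\top$ and $r_0=r_1=1/3$. Then

$$C(t)=\operatorname{diag}(\cos t,\ 4\cos t+16\sin t,\ 9\cos t),$$

and $\mathscr R$ is the triangle with vertices $(1,0)$, $(4,16)$ and $(9,0)$, so its boundary consists entirely of flat pieces.

As $t$ runs from $0$ to $\pi$, the leading eigenvector is, up to sign, the third, the second and then the first coordinate vector. The switches occur at $\arctan(5/16)$ and $\pi-\arctan(3/16)$. The corresponding values of $F$ are $4-\log3$, $6-\log2$ and $0$, and convexity of $\psi$ excludes better values at the switches. Hence $F^\star=6-\log2$.

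At the optimum $\bar d=3$, and (3) gives $(\alpha,\beta)=(1/4,3/4)$. The resulting angle $t^\star=\arctan3$ lies in the middle interval, as Theorem 3 requires.

## IV. Conclusion

For projections to one dimension, with means confined to ellipsoids shaped by known covariances, the worst-case KL distance is a convex function of two quadratic forms. Its tangent at a maximizer defines an eigenvalue problem all of whose leading eigenvectors are optimal. This proves the interval search of [1] without any result on the geometry of the joint range, and it bounds the error of the grid.

The argument uses the specific form of the KL objective. We make no claim about the Chernoff criterion studied in [2], or about optimal projections to more than one dimension.

## Appendix

**Proof of Lemma 1.** Since $F$ is invariant under scaling, we may evaluate it at $e=S_0^{-1/2}v$. With $x=x(v)$ and $y=y(v)$,

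$$e^\top S_0e=1,\qquad e^\top S_1e=x,\qquad |e^\top(m_1-m_0)|=\sqrt y.$$

As $\tilde m_i$ ranges over $\mathscr E_i$, the number $e^\top\tilde m_i$ fills the interval with center $e^\top m_i$ and half-length $r_i\|S_i^{1/2}e\|$. Hence $e^\top(\tilde m_1-\tilde m_0)$ fills the interval with center $e^\top(m_1-m_0)$ and half-length $r_1\sqrt x+r_0$. The smallest absolute value in this interval is $d(x,y)$. Substituting in (1) gives the claim.

**Proof of Lemma 2.** The tangent line of the logarithm gives

$$x-\log x\ \ge\ \bar x-\log\bar x+\left(1-\frac1{\bar x}\right)(x-\bar x).$$

Writing $d=d(x,y)$, it remains to show that

$$d^2\ \ge\ \bar d^{\,2}-\frac{r_1\bar d}{\sqrt{\bar x}}(x-\bar x)+\beta(y-\bar y).\tag{8}$$

If $\bar d=0$, this reads $d^2\ge0$. Otherwise $\sqrt{\bar y}=\bar d+r_1\sqrt{\bar x}+r_0$, while $\sqrt y\le d+r_1\sqrt x+r_0$ always holds. By the Cauchy-Schwarz inequality,

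$$y\ \le\ \left(d+r_1\sqrt x+r_0\right)^2\ \le\ \underbrace{\left(\bar d+r_1\sqrt{\bar x}+r_0\right)}_{=\ \sqrt{\bar y}}\left(\frac{d^2}{\bar d}+\frac{r_1x}{\sqrt{\bar x}}+r_0\right).$$

Multiplying by $\beta=\bar d/\sqrt{\bar y}$ yields

$$\beta y\ \le\ d^2+\frac{r_1\bar d}{\sqrt{\bar x}}\,x+r_0\bar d.$$

At $(x,y)=(\bar x,\bar y)$ this is an equality, both sides being $\bar d\sqrt{\bar y}$. Subtracting that equality gives (8).

**Proof of Corollary 4.** We keep the notation of the proof of Theorem 3. Since $\bar x\ge\lambda_-$ and $\bar d\le\sqrt{\bar y}\le\|m\|$, (3) gives

$$\rho\ \le\ |\alpha|+\beta\ \le\ 2+\frac1{\lambda_-}+\frac{r_1\|m\|}{\sqrt{\lambda_-}}.$$

Put $\Delta_x=\bar x-x(u)$ and $\Delta_y=\bar y-y(u)$. Then $|\Delta_x|\le\lambda_+-\lambda_-$ and $|\Delta_y|\le\|m\|^2$. Because $u$ is a leading eigenvector of $C(t)$, we have $\Delta_x\cos t+\Delta_y\sin t\le0$. By (6),

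$$\begin{aligned}\Psi(v^\star)-\Psi(u)&\le\rho\left(\Delta_x\cos t^\star+\Delta_y\sin t^\star\right)\\&\le\rho\left(\Delta_x(\cos t^\star-\cos t)+\Delta_y(\sin t^\star-\sin t)\right)\\&\le2L\,|t-t^\star|.\end{aligned}$$

Lemma 1 turns this into (7). The last claim follows because some grid angle $j\pi/K$ is within $\pi/(2K)$ of $t^\star$.
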